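\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\DeclareMathOperator{\pred}{pred}
\newcommand{\iv}[1]{\llbracket #1 \rrbracket}

\title{On the Consistency of Threshold Surrogates\\ for Ordinal Regression: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized all threshold surrogates of ordinal regression are built from a convex function $\varphi$ of one variable. Pedregosa, Bach and Gramfort characterized their Fisher consistency by the condition that $\varphi'(0)$ exists and is negative. We give a short and self-contained proof of this theorem. Sufficiency comes from perturbing a minimizer in one direction, with no Lagrange multipliers, no formula for the excess risk and no separate treatment of predictions that are too high or too low. Necessity comes from one inequality between two subgradients. It requires two non-degeneracy conditions, both weaker than what the original proof uses tacitly, and we show that it is false if either is removed. The same argument applies to asymmetric V-shaped losses, for which the result had been conjectured.
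\end{abstract}

\section{Introduction}

Ordinal regression is the problem of predicting one of finitely many ordered labels, such as a grade or the stage of a disease. A common strategy assigns a score to each boundary between consecutive labels, requires the scores to be ordered, and penalizes each of them with a convex loss $\varphi$ taken from binary classification. Support vector ordinal regression \citep{chu2005} and ORBoosting \citep{lin2006} have this form.

Such a method is \emph{Fisher consistent} if minimizing its expected penalty leads to optimal predictions. The main theorem of \citet[Section 3.4]{pedregosa2017} says that, for a large family of these methods, consistency is decided by the derivative of $\varphi$ at zero. The difficulty lies in the order constraint, which couples the scores and prevents us from treating each boundary as a separate binary problem. The original proof handles the constraint by duality. In this paper we instead move the scores in a direction that the constraint does not obstruct.

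\medskip
\noindent{\bfseries Notation}. The labels are $\mathcal{Y} = \{1, \ldots, k\}$ with $k \geq 2$. We write $\Delta^k$ for the set of probability vectors on $\mathcal{Y}$ and $e_y$ for the point mass at $y$. Scores belong to
$$
\mathcal{S} := \{\alpha \in \RR^{k-1} : \alpha_1 \leq \cdots \leq \alpha_{k-1}\} .
$$
The bracket $\iv{q}$ equals $1$ when $q$ holds and $0$ when it does not.

\subsection{Problem setting}

We work in the setting of \citet{pedregosa2017}. A vector $\alpha \in \mathcal{S}$ predicts the label $\pred(\alpha) := 1 + \sum_{i} \iv{\alpha_i < 0}$. Since $\alpha$ is ordered, $\pred(\alpha) = r$ means that
\begin{equation}\label{eq:pred}
\alpha_i < 0 \text{ for } i < r \quad \text{ and } \quad \alpha_i \geq 0 \text{ for } i \geq r .
\end{equation}
Predicting $r$ when the true label is $y$ incurs a \emph{loss} $\ell(y, r)$. A \emph{surrogate} is a function $\psi: \mathcal{Y} \times \mathcal{S} \to \RR$. For a random pair $(X, Y)$ in $\mathcal{X} \times \mathcal{Y}$ and a measurable $f : \mathcal{X} \to \mathcal{S}$, the \emph{risk} and the \emph{surrogate risk} are
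$$
\mathcal{L}(f) := \EE\, \ell(Y, \pred(f(X))) \quad \text{ and } \quad \mathcal{A}(f) := \EE\, \psi(Y, f(X)) .
$$

\begin{definition}[Fisher consistency]
The surrogate $\psi$ is consistent with respect to $\ell$ if, whatever the distribution of $(X, Y)$, each minimizer of $\mathcal{A}$ among measurable functions also minimizes $\mathcal{L}$.
\end{definition}

As usual, a minimizer is understood to have finite surrogate risk. This is automatic when $\psi$ is bounded below.

\subsection{Full and conditional risk}

For $p \in \Delta^k$, the \emph{conditional risks} of a label $r$ and of a vector $\alpha$ are
$$
L(r, p) := \sum_{y=1}^k p_y \ell(y, r) \quad \text{ and } \quad A(\alpha, p) := \sum_{y=1}^k p_y \psi(y, \alpha) .
$$
A \emph{Bayes label} at $p$ is a minimizer of $L(\cdot, p)$. Minimizers of $A(\cdot, p)$ are always taken over $\mathcal{S}$. The following reduction is standard, and we prove it for completeness.

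\begin{lemma}\label{lemma:pointwise}
Let $\psi$ be continuous in $\alpha$. Then $\psi$ is consistent if and only if, for all $p \in \Delta^k$, every minimizer of $A(\cdot, p)$ predicts a Bayes label at $p$.
\end{lemma}

\begin{proof}
$(\implies)$ Take $X$ constant and $Y$ with law $p$.

$(\impliedby)$ Let $f$ minimize $\mathcal{A}$ and let $\eta(X)$ be the law of $Y$ given $X$. For each $\beta \in \mathcal{S}$ we have $A(f(X), \eta(X)) \leq A(\beta, \eta(X))$ almost surely, since otherwise replacing $f$ by $\beta$ where this fails would lower $\mathcal{A}$. The rational points of $\mathcal{S}$ are countable and dense, so $f(X)$ almost surely minimizes $A(\cdot, \eta(X))$. It therefore predicts a Bayes label almost surely, and $f$ minimizes $\mathcal{L}$.
\end{proof}

From now on we use consistency in this pointwise form.

\subsection{Summary of main results}

The generalized all threshold (GAT) surrogate is recalled in Section~\ref{sec:models}. Our results are the following.
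\begin{itemize}
\item Section~\ref{sec:main} contains the {\bfseries short proof of the characterization of consistency}. Sufficiency of $\varphi'(0) < 0$ is proved for every admissible loss and every convex $\varphi$. Necessity is proved under two non-degeneracy conditions, which are missing from the original statement but implied by what its proof assumes.
\item Section~\ref{sec:degenerate} shows that {\bfseries neither condition can be dropped}, and that both hold for the usual models.
\item Section~\ref{sec:vshaped} {\bfseries extends the theorem to V-shaped losses}, as conjectured by \citet[Section 3.4]{pedregosa2017}.
\end{itemize}
The proof in Section~\ref{sec:main} does not depend on the sections that follow it.

\subsection{Related work}

For two labels the characterization is due to \citet{bartlett2006}. The only earlier proof of the general case that we know is that of \citet{pedregosa2017}. For sufficiency, they derive a formula for the excess risk, attach multipliers to the order constraints and apply complementary slackness. They then add up partial derivatives of the Lagrangian between the predicted label and a Bayes label, once for each order of these two labels. We use their weights $u_i, v_i$ and the same block of coordinates, but we replace these steps by a two-point convexity inequality. For necessity we keep their idea, adapted from \citet{bartlett2006}, of setting one score to zero when two labels are nearly tied. We arrange it so that one inequality yields both the existence and the sign of $\varphi'(0)$.

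Minimizing a separable convex function over $\mathcal{S}$ is an isotonic regression problem. Shifting a block of coordinates is a classical device in that field \citep{barlow1972}, and the level sets of isotonic solutions are known to solve linear problems \citep{jordan2019}; see \citet{chatterjee2026} for recent min-max formulas under coercive convex losses. The sufficiency part can be read as this level set principle at level zero. We prove it directly, without coercivity, and use no result from that literature.

The order constraint can be ignored for many all threshold surrogates \citep{chu2005,li2007,yamasaki2024}, but not for the immediate threshold surrogate, so that route does not reach the whole theorem. \citet{nowak2019} obtain excess risk bounds for a class of smooth surrogates that excludes the hinge loss. Such bounds imply calibration, which is stronger than a statement about exact minimizers \citep[see][]{khurana2025}. Indeed, we will see in Section~\ref{sec:degenerate} that they can fail for a consistent GAT surrogate.

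\section{Ordinal regression models}\label{sec:models}

A loss is \emph{admissible} if $\ell(y, r) = g(|y - r|)$ with $g$ non-decreasing. Let $c_j := g(j) - g(j-1) \geq 0$. Given a convex, hence continuous, function $\varphi : \RR \to \RR$, the GAT surrogate is
\begin{equation}\label{eq:gat}
\psi(y, \alpha) := \sum_{i=1}^{y-1} c_{y-i}\, \varphi(-\alpha_i) + \sum_{i=y}^{k-1} c_{i-y+1}\, \varphi(\alpha_i) .
\end{equation}
The absolute error $g(j) = j$ gives the \emph{all threshold} (AT) surrogate, and the 0-1 loss $g(j) = \iv{j > 0}$ gives the \emph{immediate threshold} (IT) surrogate \citep{rennie2005}.

Collecting the terms that involve each $\alpha_i$, we find
\begin{equation}\label{eq:A}
A(\alpha, p) = \sum_{i=1}^{k-1} \big( u_i(p)\, \varphi(\alpha_i) + v_i(p)\, \varphi(-\alpha_i) \big) ,
\end{equation}
with non-negative weights $u_i(p) := \sum_{y \leq i} p_y c_{i-y+1}$ and $v_i(p) := \sum_{y > i} p_y c_{y-i}$. We use this formula to define $A(\cdot, p)$ on all of $\RR^{k-1}$. The increment $\ell(y, i+1) - \ell(y, i)$ equals $c_{i-y+1}$ for $y \leq i$ and $-c_{y-i}$ for $y > i$. Averaging over $y$ gives
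\begin{equation}\label{eq:L}
u_i(p) - v_i(p) = L(i+1, p) - L(i, p) .
\end{equation}

\section{Consistency results}

We first prove the main theorem. We then examine its hypotheses, and finally remove the symmetry of the loss.

\subsection{Admissible loss functions}\label{sec:main}

Consistency can hold for trivial reasons: one label may be optimal whatever the true label is, or the surrogate may have no minimizers. The following conditions exclude this.
\begin{itemize}
\item[(H1)] $g(\lfloor k/2 \rfloor) > g(0)$.
\item[(H2)] $A(\cdot, p)$ has a minimizer for all $p$ in a dense subset of $\Delta^k$.
\end{itemize}
The proof of \citet{pedregosa2017} assumes more. It starts by choosing a minimizer for arbitrary $p$, which implies (H2). It also takes $k$ to be the only Bayes label at $(0, \ldots, 0, \frac12 - \varepsilon, \frac12 + \varepsilon)$, which requires $g(1) > g(0)$ and so implies (H1).

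\begin{theorem}\label{thm:main}
Let $\ell$ be admissible and let $\varphi : \RR \to \RR$ be convex. If $\varphi$ is differentiable at $0$ and $\varphi'(0) < 0$, then the GAT surrogate is consistent. The converse holds under {\rm (H1)} and {\rm (H2)}.
\end{theorem}

We need one elementary fact, the two-point case of the majorization inequality \citep{karamata1932}.

\begin{lemma}\label{lemma:convex}
If $\varphi$ is convex and $xh \leq 0$, then $\varphi(x + h) - \varphi(x) \leq \varphi(h) - \varphi(0)$.
\end{lemma}

\begin{proof}
Write $0 = \lambda x + (1 - \lambda) h$ with $\lambda \in [0, 1]$. Then $x + h = (1 - \lambda) x + \lambda h$. Adding the two convexity inequalities gives $\varphi(0) + \varphi(x + h) \leq \varphi(x) + \varphi(h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Sufficiency.} Fix $p$ and omit it from the notation. Let $\alpha$ minimize $A$, let $r = \pred(\alpha)$ and let $s$ be any label. Define $d \in \RR^{k-1}$ by
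$$
d_i := \iv{i \geq s} - \iv{i \geq r} .
$$
The sequence $d$ can decrease only from index $r-1$ to index $r$, and there $\alpha_{r-1} < 0 \leq \alpha_r$. Hence $\alpha + td \in \mathcal{S}$ for small $t > 0$. By Eq.~\eqref{eq:pred} we also have $\alpha_i d_i \leq 0$ for all $i$, so Lemma~\ref{lemma:convex} applies to every term of Eq.~\eqref{eq:A}. As $t \downarrow 0$,
\begin{equation}\label{eq:key}
0 \leq A(\alpha + td) - A(\alpha) \leq A(td) - A(0) = t\, \varphi'(0) \sum_{i=1}^{k-1} (u_i - v_i)\, d_i + o(t) .
\end{equation}
By Eq.~\eqref{eq:L} the sum telescopes to $L(r) - L(s)$. Since $\varphi'(0) < 0$, we get $L(r) \leq L(s)$. Thus $r$ is a Bayes label.

\medskip
\emph{Necessity.} We may assume $g(0) = 0$. Let $m$ be the least integer with $g(m) > 0$, so that $2m \leq k$ by (H1). (For the usual losses, $m = 1$.) For $0 \leq \varepsilon < 1$ let $q^\varepsilon := \frac12 \big( (1 - \varepsilon) e_1 + \varepsilon e_2 + e_{2m} \big)$. Then
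$$
2 L(r, q^\varepsilon) = (1 - \varepsilon)\, g(r - 1) + \varepsilon\, g(|r - 2|) + g(|r - 2m|) .
$$
This equals $(1 - \varepsilon) g(m)$ for $r = m+1$. It is at least $g(m)$ otherwise, by the last term if $r \leq m$ and by the first two if $r \geq m + 2$. So for $\varepsilon > 0$, the label $m+1$ is the only Bayes label at $q^\varepsilon$, and hence at every $p$ close enough to $q^\varepsilon$.

By (H2) we can choose such a $p$, within distance $\varepsilon$ of $q^\varepsilon$, for which $A(\cdot, p)$ has a minimizer $\alpha$. Write $u = u_m(p)$ and $v = v_m(p)$. Then $u < v$ by Eq.~\eqref{eq:L}, and as $\varepsilon \to 0$ both tend to $u_m(q^0) = v_m(q^0) = g(m)/2 > 0$.

Consistency forces $\pred(\alpha) = m + 1$, so $\alpha_m$ is the last negative coordinate of $\alpha$. Raising it to $0$ gives a point of $\mathcal{S}$ that predicts $m$ and therefore is not a minimizer. Hence, for any subgradients $a$ and $b$ of $\varphi$ at $0$,
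$$
(u + v)\, \varphi(0) > u\, \varphi(\alpha_m) + v\, \varphi(-\alpha_m) \geq (u + v)\, \varphi(0) + (au - bv)\, \alpha_m .
$$
Since $\alpha_m < 0$, this implies $bv < au$. Taking $a = b$ gives $b < 0$. Letting $\varepsilon \to 0$ gives $b \leq a$ for every pair $a, b$. Thus $\varphi$ has exactly one subgradient at $0$ and it is negative, that is, $\varphi'(0)$ exists and $\varphi'(0) < 0$.
\end{proof}

\subsection{Degenerate cases}\label{sec:degenerate}

Condition (H1) holds whenever $g(1) > g(0)$. Condition (H2) is also mild.

\begin{lemma}\label{lemma:existence}
Condition {\rm (H2)} holds if $\varphi$ is bounded below and $g(1) > g(0)$. It also holds, for any admissible loss, if $\varphi$ attains its infimum.
\end{lemma}

\begin{proof}
Suppose first that $\varphi$ attains its infimum at $t^*$. Clipping every coordinate of $\alpha$ to $[-|t^*|, |t^*|]$ preserves $\mathcal{S}$ and increases no term of Eq.~\eqref{eq:A}. A minimizer then exists for every $p$ by compactness.

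Suppose now that $c_1 > 0$ and that $\varphi$ is bounded below and not constant. Then $\varphi$ tends to $+\infty$ at one end of the real line at least. If all entries of $p$ are positive, then $u_i \geq c_1 p_i > 0$ and $v_i \geq c_1 p_{i+1} > 0$. So $A(\cdot, p)$ is coercive and has a minimizer on the closed set $\mathcal{S}$.
\end{proof}

In particular, for AT, for IT and for the GAT surrogate of the squared error, Theorem~\ref{thm:main} is an equivalence for all convex $\varphi$ that are bounded below.

\medskip
\noindent{\bfseries Neither condition can be dropped}. Let $g(j) = \max(j - 1, 0)$. In both examples below, the GAT surrogate is consistent although $\varphi$ is not differentiable at $0$.
\begin{itemize}
\item \emph{Only {\rm (H1)} fails.} Let $k = 3$ and $\varphi(t) = \max(1 - 2t, 1 - t, 0)$. Then
$$
A(\alpha, p) = p_3 \varphi(-\alpha_1) + p_1 \varphi(\alpha_2) \geq p_3 \iv{\alpha_1 \geq 0} + p_1 \iv{\alpha_2 < 0} = L(\pred(\alpha), p) \geq 0 .
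$$
The left side vanishes at $\alpha = (-1, 1)$. So minimizers always exist, and all of them have zero risk.

\item \emph{Only {\rm (H2)} fails.} Let $k = 4$ and $\varphi(t) = \max(e^{-t}, e^{-2t})$. Then
$$
A(\alpha, p) = (p_3 + p_4) \varphi(-\alpha_1) + p_1 \varphi(\alpha_2) + p_4 \varphi(-\alpha_2) + (p_1 + p_2) \varphi(\alpha_3) .
$$
As $\varphi$ is strictly decreasing, adding $(-1, 0, 1)$ to $\alpha$ always lowers this value. There are no minimizers, and consistency holds vacuously.
\end{itemize}

\noindent{\bfseries Approximate minimizers}. Theorem~\ref{thm:main} concerns exact minimizers, and it cannot in general be strengthened to an excess risk bound. Take IT with $k = 3$, $p = (\frac25, \frac15, \frac25)$ and any convex $\varphi$ with $\varphi'(0) < 0$. For $\alpha \in \mathcal{S}$, convexity gives
$$
A(\alpha, p) \geq A(0, p) + \tfrac15 \varphi'(0) (\alpha_1 - \alpha_2) \geq A(0, p) .
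$$
As $t \downarrow 0$, the vectors $(-t, t)$ thus approach the minimal surrogate risk. Yet all of them predict the label $2$, whose excess risk is $\frac15$.

\subsection{Extension to V-shaped loss functions}\label{sec:vshaped}

A loss is \emph{V-shaped} if $\ell(y, r)$ is non-increasing in $r$ for $r \leq y$ and non-decreasing in $r$ for $r \geq y$. With the weights $w_{y,i} := |\ell(y, i+1) - \ell(y, i)|$ of \citet{li2007}, define
\begin{equation}\label{eq:vgat}
\psi(y, \alpha) := \sum_{i=1}^{y-1} w_{y,i}\, \varphi(-\alpha_i) + \sum_{i=y}^{k-1} w_{y,i}\, \varphi(\alpha_i) .
\end{equation}
For an admissible loss this is Eq.~\eqref{eq:gat}.

\begin{theorem}\label{thm:vshaped}
Let $\ell$ be V-shaped and let $\varphi : \RR \to \RR$ be convex. If $\varphi$ is differentiable at $0$ and $\varphi'(0) < 0$, then the surrogate of Eq.~\eqref{eq:vgat} is consistent. The converse holds under {\rm (H2)} if $\ell(y, r) > \ell(y, y)$ for all $r \neq y$.
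\end{theorem}

\begin{proof}
Eqs.~\eqref{eq:A} and~\eqref{eq:L} hold with $u_i(p) = \sum_{y \leq i} p_y w_{y,i}$ and $v_i(p) = \sum_{y > i} p_y w_{y,i}$. The proof of sufficiency used nothing else about the loss.

For necessity, note that $w_{1,1}$ and $w_{2,1}$ are positive. Let $q^0$ be the distribution on $\{1, 2\}$ with $q^0_1 w_{1,1} = q^0_2 w_{2,1}$, so that $u_1(q^0) = v_1(q^0) > 0$. Since $v_i(q^0) = 0$ for $i \geq 2$, Eq.~\eqref{eq:L} shows that $2$ is a Bayes label at $q^0$. It is the only Bayes label at $e_2$, and hence the only one at $q^\varepsilon := (1 - \varepsilon) q^0 + \varepsilon e_2$ for $0 < \varepsilon < 1$. The last two paragraphs of the proof of Theorem~\ref{thm:main} now apply with $m = 1$, the common limit of $u$ and $v$ being $u_1(q^0)$.
\end{proof}

\section{Conclusions}

The consistency of the GAT surrogate rests on two facts. Its gradient at the origin is a negative multiple of the vector of increments of the risk. Moreover, the direction leading from the predicted label to any other label is always feasible, and following it costs no more at a minimizer than at the origin. Together these facts give Eq.~\eqref{eq:key}, which replaces the duality argument and makes no use of the symmetry of the loss. The converse follows from a near tie between two adjacent labels, once the degenerate cases are excluded.

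\begin{thebibliography}{99}

\bibitem[Barlow et~al.(1972)]{barlow1972}
R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner, and H.~D. Brunk.
\newblock \emph{Statistical Inference under Order Restrictions}.
\newblock Wiley, 1972.

\bibitem[Bartlett et~al.(2006)]{bartlett2006}
Peter~L. Bartlett, Michael~I. Jordan, and Jon~D. McAuliffe.
\newblock Convexity, classification, and risk bounds.
\newblock \emph{Journal of the American Statistical Association}, 101(473):138--156, 2006.

\bibitem[Chatterjee and Ghoshal(2026)]{chatterjee2026}
Sabyasachi Chatterjee and Deep Ghoshal.
\newblock Pointwise minmax representations for total variation denoising on graphs.
\newblock arXiv:2611.25287, 2026.

\bibitem[Chu and Keerthi(2005)]{chu2005}
Wei Chu and S.~Sathiya Keerthi.
\newblock New approaches to support vector ordinal regression.
\newblock In \emph{International Conference on Machine Learning}, 2005.

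\bibitem[Jordan et~al.(2019)]{jordan2019}
Alexander~I. Jordan, Anja M\"uhlemann, and Johanna~F. Ziegel.
\newblock Optimal solutions to the isotonic regression problem.
\newblock arXiv:1904.04761, 2019.

\bibitem[Karamata(1932)]{karamata1932}
Jovan Karamata.
\newblock Sur une in\'egalit\'e relative aux fonctions convexes.
\newblock \emph{Publications Math\'ematiques de l'Universit\'e de Belgrade}, 1:145--148, 1932.

\bibitem[Khurana et~al.(2025)]{khurana2025}
Drona Khurana, Anish Thilagar, Dhamma Kimpara, and Rafael Frongillo.
\newblock Consistency conditions for differentiable surrogate losses.
\newblock arXiv:2505.13760, 2025.

\bibitem[Li and Lin(2007)]{li2007}
Ling Li and Hsuan-Tien Lin.
\newblock Ordinal regression by extended binary classification.
\newblock In \emph{Advances in Neural Information Processing Systems 19}, 2007.

\bibitem[Lin and Li(2006)]{lin2006}
Hsuan-Tien Lin and Ling Li.
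\newblock Large-margin thresholded ensembles for ordinal regression: Theory and practice.
\newblock In \emph{Algorithmic Learning Theory}, 2006.

\bibitem[Nowak-Vila et~al.(2019)]{nowak2019}
Alex Nowak-Vila, Francis Bach, and Alessandro Rudi.
\newblock A general theory for structured prediction with smooth convex surrogates.
\newblock arXiv:1902.01958, 2019.

\bibitem[Pedregosa et~al.(2017)]{pedregosa2017}
Fabian Pedregosa, Francis Bach, and Alexandre Gramfort.
\newblock On the consistency of ordinal regression methods.
\newblock \emph{Journal of Machine Learning Research}, 18(55):1--35, 2017. arXiv:1408.2327.

\bibitem[Rennie and Srebro(2005)]{rennie2005}
Jason D.~M. Rennie and Nathan Srebro.
\newblock Loss functions for preference levels: Regression with discrete ordered labels.
\newblock In \emph{IJCAI Multidisciplinary Workshop on Advances in Preference Handling}, 2005.

\bibitem[Yamasaki and Tanaka(2024)]{yamasaki2024}
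Ryoya Yamasaki and Toshiyuki Tanaka.
\newblock Remarks on loss function of threshold method for ordinal regression problem.
\newblock arXiv:2405.13288, 2024.

\end{thebibliography}
\end{document}
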